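# A Short Proof of Sobolev Consistency for Fuzzy Regression with Overlapping Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferrari-Trecate and Rovatti showed that a fuzzy system with Modified Bessel membership functions recovers a function and its derivatives from noisy samples. We give a short, self-contained proof of their theorem. It rests on the convergence of Riemann sums, one mean-square inequality and dominated convergence. It needs no eigenvalue estimate and no earlier consistency theorem. The same argument covers every target in the Hilbert space of the kernel and allows a constant regularization parameter.

*Key words:* Fuzzy regression, Consistency, Regularization Networks, Reproducing kernel Hilbert spaces.

## 1 Introduction

Given exact samples, fuzzy systems can approximate a function [9] and also its derivatives [5]. When the samples are noisy, one asks for *consistency*: the estimation error should vanish as data accumulate. Ferrari-Trecate and Rovatti [6] introduced the Fuzzy Regularized (FR) estimator and established its consistency in a Sobolev norm, for both grid and random sampling [6, Theorem 2].

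The FR estimator is built from a Regularization Network (RN), now usually called a kernel ridge regression estimator. The proof in [6] starts from the consistency theorem for RNs in [2]. It also uses eigenvalue bounds for product kernels, an asymptotic identification of discrete and continuous eigensystems, a multiplication property of the function space, and a separate study of the normalizing denominator for each sampling scheme. We know of no other proof for the FR estimator.

RNs themselves have been studied much further. Error bounds in Sobolev norms and for derivatives under random sampling are given in [7], [10] and [8]. Tuo and Zou [12] obtain rates for linear functionals in isotropic Sobolev spaces, using interpolation inequalities and comparisons between discrete and continuous norms. These works aim at rates, need correspondingly finer tools, and do not treat the FR estimator.

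The simplification proposed here is to avoid proving that the RN converges in the norm of its Hilbert space. The Sobolev error in [6] is an integral of squared *point values* of derivatives, and each such value is a bounded linear functional. For a single functional, bias and variance are both controlled by one contraction $R_N$. It is then enough to check that $R_Nv\to0$ for each fixed $v$, and to integrate.

Several ingredients are borrowed. The reading of the FR numerator as an interpolant and the limit of the denominator come from [6]. The operator form of the RN is standard [11]. The bias and variance formulas behind our Lemma 3 are those of [12, Lemma 1]. Lemma 2 adapts a classical argument of regularization theory [4], and a related treatment of noiseless interpolation appears in [13]. Our contribution is to show that these elementary facts suffice for the whole theorem.

Section 2 fixes the setting and puts RNs in operator form. Section 3 states the result and compares it with [6]. Two properties of the kernel are checked in Appendix A, and the theorem is proved in Appendix B. Appendix C contains a complement on uniform convergence, which the main proof does not use.

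## 2 Preliminaries

Let $C=[0,1]^n$. An unknown function $f:C\to\mathbb R$ is observed through

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,N. \tag{1}$$

The errors are uncorrelated, with mean zero and variance $\sigma^2$. The symbol $\mathbb E$ denotes expectation over the errors, with the points $x_i$ held fixed. We consider the two sampling schemes of [6].

**Assumption 1.** The $x_i$ form a uniform grid in $C$ with $K$ points per direction, and $N=K^n$.

**Assumption 2.** The $x_i$ are independent, uniformly distributed on $C$, and independent of the errors.

All we use is that the points are distinct and that

$$\frac1N\,\#\{i\le N:x_i\in B\}\longrightarrow \operatorname{vol}(B)\quad\text{for every box } B\subseteq C \text{ with rational vertices.} \tag{2}$$

This is clear under Assumption 1. Under Assumption 2 it holds with probability one by the strong law of large numbers, since there are countably many such boxes.

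Fix an integer $r\ge1$ and a width $\tau>0$. The Modified Bessel (or Matérn) function of order $r$ is $g_r(t)=p_r(|t|/\tau)e^{-|t|/\tau}$, where $p_r$ is a polynomial of degree $r-1$ with positive coefficients. It is characterized, up to a positive factor, by its Fourier transform $\hat g_r(\omega)\propto(1+\tau^2\omega^2)^{-r}$. The product $G(x)=\prod_{j=1}^ng_r(x_j)$ is continuous, even and strictly positive, and

$$\hat G\propto 1/W,\qquad W(\omega)=\prod_{j=1}^n(1+\tau^2\omega_j^2)^r. \tag{3}$$

Since $\hat G>0$, the matrix $G_N=[G(x_i-x_j)]_{i,j=1}^N$ is positive definite.

Write $k_x=G(\cdot-x)$. Let $\mathcal H=\mathcal H_G(C)$ be the Reproducing Kernel Hilbert Space (RKHS) of $G$ on $C$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Thus $u(x)=\langle u,k_x\rangle$ for $u\in\mathcal H$. We use its textbook description, from [15, Theorem 10.12] and [1, Part I, §5].

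**Proposition 1.** *The RKHS of $G$ on $\mathbb R^n$ consists of the continuous $U\in L^2(\mathbb R^n)$ for which the squared norm*

$$\|U\|_{\mathbb R^n}^2=c_0\int_{\mathbb R^n}|\hat U(\omega)|^2\,W(\omega)\,d\omega \tag{4}$$

*is finite, where $c_0>0$ is a normalizing constant. The space $\mathcal H$ consists of their restrictions to $C$, and $\|u\|=\min\{\|U\|_{\mathbb R^n}:U|_C=u\}$.*

Let $\mathcal A$ be the set of multi-indices $\alpha$ with $|\alpha|_\infty=\max_j\alpha_j\le r-1$. As in [6], errors are measured in the Sobolev norm

$$\|u\|_{r-1}^2=\sum_{\alpha\in\mathcal A}\int_C(D^\alpha u(x))^2\,dx. \tag{5}$$

The correcting function of [6, (17)] can be written, since $g_r$ is even, as

$$\gamma(x)=\prod_{j=1}^n\int_{x_j-1}^{x_j}g_r(t)\,dt=\int_CG(x-z)\,dz. \tag{6}$$

The following two facts are proved in Appendix A.

**Proposition 2.**

a. *Every $u\in\mathcal H$ has continuous derivatives $D^\alpha u$ for $\alpha\in\mathcal A$. There is a constant $\kappa$ such that $|D^\alpha u(x)|\le\kappa\|u\|$ for all $u\in\mathcal H$, $\alpha\in\mathcal A$ and $x\in C$.*

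b. *The multiplication $\Gamma u=\gamma u$ is a bounded operator on $\mathcal H$.*

### 2.1 Regularization networks

**Definition 1.** *For $\rho>0$ and $y=(y_1,\dots,y_N)'$, the RN is*

$$f_{\rho N}=\sum_{i=1}^N\theta_ik_{x_i},\qquad \theta=(G_N+\rho I)^{-1}y. \tag{7}$$

Define two operators on $\mathcal H$:

$$A_Nu=\sum_{i=1}^Nu(x_i)k_{x_i},\qquad R_N=\rho\,(A_N+\rho I)^{-1}. \tag{8}$$

Since $\langle A_Nu,v\rangle=\sum_iu(x_i)v(x_i)$, the operator $A_N$ is self-adjoint and nonnegative. Hence $R_N$ is well defined and self-adjoint, and

$$\|R_N\|\le1,\qquad\|I-R_N\|\le1,\qquad A_NR_N=R_NA_N=\rho(I-R_N). \tag{9}$$

By (7), $f_{\rho N}(x_i)+\rho\theta_i=y_i$. Multiplying by $k_{x_i}$ and summing gives $(A_N+\rho I)f_{\rho N}=\sum_iy_ik_{x_i}$. If $f\in\mathcal H$, the right-hand side is $A_Nf+\sum_i\epsilon_ik_{x_i}$, and so

$$f_{\rho N}-f=R_N\Big(-f+\frac1\rho\sum_{i=1}^N\epsilon_ik_{x_i}\Big). \tag{10}$$

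## 3 The Fuzzy Estimator and Its Consistency

**Definition 2** ([6, Definition 3]). *With $H_N=\operatorname{diag}\{\gamma(x_1),\dots,\gamma(x_N)\}$, the FR estimate is*

$$h_{\rho N}(x)=\frac{\sum_{i=1}^N\beta_i\,G(x-x_i)}{\sum_{i=1}^NG(x-x_i)},\qquad\beta=N\,G_N^{-1}H_N(I+\rho G_N^{-1})^{-1}y. \tag{11}$$

Let $P_N$ be the orthogonal projection of $\mathcal H$ onto $V_N=\operatorname{span}\{k_{x_1},\dots,k_{x_N}\}$. By the reproducing property, $P_Nu$ is the unique element of $V_N$ that agrees with $u$ at all the $x_i$.

The vector $(I+\rho G_N^{-1})^{-1}y=G_N\theta$ lists the values $f_{\rho N}(x_i)$. Hence $N^{-1}\sum_i\beta_ik_{x_i}$ agrees with $\gamma f_{\rho N}$ at all the $x_i$, and (11) becomes

$$h_{\rho N}=\frac{P_N\Gamma f_{\rho N}}{\gamma_N},\qquad\gamma_N=\frac1N\sum_{i=1}^Nk_{x_i}. \tag{12}$$

**Theorem 1.** *Let $\rho=\rho(N)$ satisfy $\liminf_{N\to\infty}\rho>0$ and $\rho/N\to0$. Then, for every $f\in\mathcal H$:*

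a. *under Assumption 1,*

$$\lim_{N\to\infty}\mathbb E\big[\|f-h_{\rho N}\|_{r-1}^2\big]=0; \tag{13}$$

b. *under Assumption 2, (13) holds with probability one.*

Theorem 1 contains [6, Theorem 2], which reaches the same conclusion under the following hypotheses.

- The errors are also Gaussian, and the eigenvalues $\lambda_i$ of the kernel obey two-sided polynomial bounds, the upper one being $\lambda_i\le Li^{-2m}$.
- The parameter satisfies $\rho\to\infty$, $\rho N^{-1/(2m+1)}\to\infty$ and $\rho/N\to0$. These conditions imply ours.
- The target lies in the space $\mathcal H_{\bar G}(C)$ defined by $\sum_if_i^2/\lambda_i^2<\infty$, where the $f_i$ are its coefficients in the eigenbasis. This space is contained in $\mathcal H$, because $\mathcal H$ is described by $\sum_if_i^2/\lambda_i<\infty$ [14] and the $\lambda_i$ are bounded.

The discussion in [6] also interprets (13) as uniform convergence of the derivatives up to order $r-1$. Convergence in the norm (5) does not by itself give this at the top order, so we prove it separately in Appendix C.

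**Proposition 3.** *If the error vector is Gaussian, Theorem 1 remains true with $\|f-h_{\rho N}\|_{r-1}$ replaced by $\max_{\alpha\in\mathcal A}\sup_C|D^\alpha(f-h_{\rho N})|$.*

As an example, consider the experiments in [6, Section 3]. They use $n=r=2$, the target $\sin(2\pi x_1)\cos(2\pi x_2)$ and the Bayesian choice $\rho=\sigma^2$. A constant $\rho$ lies outside the hypotheses of [6, Theorem 2]. Theorem 1 does apply, since the target has a smooth compactly supported extension and so belongs to $\mathcal H$.

## 4 Conclusions

The Sobolev consistency of FR estimators can be proved one point and one derivative at a time. This removes the spectral analysis and treats grid and random sampling together. The argument gives no convergence rate. It would be natural to try to carry the rates of [12] over to product kernels and through formula (12).

## Appendix A

**Proof of Proposition 2.** Given $u\in\mathcal H$, take an extension $U$ with $\|U\|_{\mathbb R^n}=\|u\|$.

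*Point a.* For $\alpha\in\mathcal A$, the Cauchy–Schwarz inequality and (4) give

$$\int_{\mathbb R^n}|\omega^\alpha\hat U(\omega)|\,d\omega\le c_0^{-1/2}\,\|u\|\prod_{j=1}^n\Big(\int_{\mathbb R}\frac{t^{2\alpha_j}\,dt}{(1+\tau^2t^2)^r}\Big)^{1/2}.$$

The integrals on the right are finite because $\alpha_j\le r-1$. The claim follows by differentiating the Fourier inversion formula under the integral sign.

*Point b.* Since $(1+|\omega|)^{r-1}\hat g_r(\omega)$ is integrable, $g_r$ has bounded continuous derivatives up to order $r-1$. Each factor in (6) is bounded and has derivative $g_r(x_j)-g_r(x_j-1)$. Hence $D^\alpha\gamma$ is bounded and continuous on $\mathbb R^n$ whenever $|\alpha|_\infty\le r$.

Expanding $W$ in (4) and applying Plancherel's theorem gives, with weak derivatives,

$$\|U\|^2_{\mathbb R^n}=\sum_{|\alpha|_\infty\le r}c_\alpha\|D^\alpha U\|_{L^2(\mathbb R^n)}^2,\qquad\text{all } c_\alpha>0.$$

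By the Leibniz rule, $\|\gamma U\|_{\mathbb R^n}\le c\|U\|_{\mathbb R^n}$ with $c$ independent of $U$. Since $\gamma U$ extends $\gamma u$, we obtain $\gamma u\in\mathcal H$ and $\|\gamma u\|\le c\|u\|$. $\square$

## Appendix B

Fix sampling points that are distinct and satisfy (2). Proving (13) for such points establishes both parts of Theorem 1. After discarding finitely many $N$, we may assume $\rho\ge\rho_0>0$.

**Lemma 1.** *For every continuous $u:C\to\mathbb R$,*

$$\frac1N\sum_{i=1}^Nu(x_i)k_{x_i}\longrightarrow Tu:=\int_Cu(z)k_z\,dz\quad\text{in }\mathcal H. \tag{14}$$

*In particular, $\gamma\in\mathcal H$ and $\|\gamma_N-\gamma\|\to0$.*

**Proof.** By (2), $N^{-1}\sum_iF(x_i)\to\int_CF$ for every step function $F:C\to\mathcal H$ on a finite partition into boxes with rational vertices. Both sides have norm at most $\sup_C\|F\|$, so the convergence extends to uniform limits of such functions. By uniform continuity, these include all continuous $F:C\to\mathcal H$.

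The map $F(z)=u(z)k_z$ is continuous because $\|k_x-k_z\|^2=2G(0)-2G(x-z)$. This proves (14). For the last claim, take $u=1$ and use (6). $\square$

**Lemma 2.** *For every $v\in\mathcal H$, we have $R_Nv\to0$ and $P_Nv\to v$ in $\mathcal H$.*

**Proof.** For $u\in\mathcal H$, formulas (9) and (14) give

$$\|R_NTu\|\le\Big\|R_N\Big(Tu-\frac{A_Nu}N\Big)\Big\|+\frac{\|R_NA_Nu\|}N\le\Big\|Tu-\frac{A_Nu}N\Big\|+\frac\rho N\|u\|\longrightarrow0.$$

The subspace $T\mathcal H$ is dense in $\mathcal H$. Indeed, if $w$ is orthogonal to it, then $0=\langle Tw,w\rangle=\int_Cw^2$, and the continuous function $w$ vanishes. Since $\|R_N\|\le1$, it follows that $R_Nv\to0$ for every $v$.

Finally, $v-R_Nv=\rho^{-1}A_NR_Nv$ lies in $V_N$, so $\|v-P_Nv\|\le\|R_Nv\|\to0$. $\square$

**Lemma 3.** *For $f,v\in\mathcal H$,*

$$\mathbb E\big[\langle v,f_{\rho N}-f\rangle^2\big]\le b\,\|v\|\,\|R_Nv\|,\qquad b=\|f\|^2+\sigma^2/\rho_0. \tag{15}$$

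**Proof.** Put $w=R_Nv$. By (10),

$$\langle v,f_{\rho N}-f\rangle=-\langle w,f\rangle+\frac1\rho\sum_{i=1}^N\epsilon_i\,w(x_i).$$

The errors are centered and uncorrelated, and $\sum_iw(x_i)^2=\langle A_Nw,w\rangle=\rho\langle v-w,w\rangle$ by (9). The mean square therefore equals

$$\langle w,f\rangle^2+\frac{\sigma^2}\rho\,\langle v-w,w\rangle.$$

Now apply the Cauchy–Schwarz inequality, together with $\|w\|\le\|v\|$ and $\|v-w\|\le\|v\|$. $\square$

**Proof of Theorem 1.** Set $e_N=P_N\Gamma(f_{\rho N}-f)$. By (12),

$$h_{\rho N}-f=\frac{e_N+(P_N-I)\Gamma f+(\gamma-\gamma_N)f}{\gamma_N}. \tag{16}$$

On $C$ we have $\gamma_N\ge\min_{x,z\in C}G(x-z)>0$. Also $\|\gamma_N\|\le G(0)^{1/2}$, so by Proposition 2a the derivatives $D^\alpha\gamma_N$, $\alpha\in\mathcal A$, are bounded uniformly in $x$ and $N$. By the quotient rule, so are the derivatives $D^\alpha(1/\gamma_N)$. Applying the Leibniz rule and Proposition 2a to (16) gives

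$$\sum_{\alpha\in\mathcal A}|D^\alpha(h_{\rho N}-f)(x)|^2\le c\Big(\delta_N^2+\sum_{\alpha\in\mathcal A}|D^\alpha e_N(x)|^2\Big), \tag{17}$$

where $c$ does not depend on $x$, $N$ or the errors, and

$$\delta_N=\|(P_N-I)\Gamma f\|+\|\gamma-\gamma_N\|\,\|f\|.$$

The number $\delta_N$ does not involve the errors, and it tends to zero by Lemmas 1 and 2.

It remains to treat $e_N$. Fix $\alpha\in\mathcal A$ and $x\in C$. By Proposition 2a and the Riesz representation theorem, there is $\ell_x\in\mathcal H$ with $\|\ell_x\|\le\kappa$ and $D^\alpha u(x)=\langle\ell_x,u\rangle$ for all $u\in\mathcal H$. With $\Gamma^*$ the adjoint of $\Gamma$, put $v_N=\Gamma^*P_N\ell_x$. Then $D^\alpha e_N(x)=\langle v_N,f_{\rho N}-f\rangle$, and Lemma 3 gives

$$\mathbb E\big[|D^\alpha e_N(x)|^2\big]\le b\,\|v_N\|\,\|R_Nv_N\|\le b\,\kappa^2\|\Gamma\|^2. \tag{18}$$

Moreover, by Lemma 2,

$$\|R_Nv_N\|\le\|\Gamma\|\,\|P_N\ell_x-\ell_x\|+\|R_N\Gamma^*\ell_x\|\longrightarrow0.$$

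So the left-hand side of (18) is uniformly bounded and tends to zero at every $x$. By Tonelli's theorem and dominated convergence, $\mathbb E\int_C|D^\alpha e_N|^2\to0$. Integrating (17) over $C$ and taking expectations yields (13). $\square$

## Appendix C

**Proof of Proposition 3.** We keep the setting of Appendix B and use the classical moment argument behind Kolmogorov's continuity criterion. Constants $c$ do not depend on $N$, $x$ or $z$. Fix $\alpha\in\mathcal A$ and put $Z_N=D^\alpha e_N$. By (17), it suffices to show that $\mathbb E[\sup_C|Z_N|^2]\to0$.

We have $|e^{i\omega\cdot x}-e^{i\omega\cdot z}|\le2|\omega|^{1/4}|x-z|^{1/4}$ and $\int|\omega|^{1/2}\omega^{2\alpha}/W(\omega)\,d\omega<\infty$. The computation in Proposition 2a therefore gives $\|\ell_x-\ell_z\|\le c|x-z|^{1/4}$. Applying Lemma 3 to $v=\Gamma^*P_N(\ell_x-\ell_z)$, we get

$$\mathbb E\big[|Z_N(x)-Z_N(z)|^2\big]\le c\,|x-z|^{1/2}. \tag{19}$$

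The fractional Sobolev embedding [3, Theorems 5.4 and 8.2] states that, for $0<s<1$ and $sp>n$, every continuous $Z$ on $C$ satisfies

$$\sup_C|Z|^p\le c\Big(\int_C|Z(x)|^p\,dx+\int_C\!\int_C\frac{|Z(x)-Z(z)|^p}{|x-z|^{n+sp}}\,dx\,dz\Big). \tag{20}$$

Take $s=1/8$, $p=16n$ and $Z=Z_N$. The values and increments of $Z_N$ are affine in the errors, hence Gaussian. Every Gaussian variable $Y$, centered or not, satisfies $\mathbb E|Y|^p\le c_p(\mathbb EY^2)^{p/2}$.

By (18) and (19), the expectations of the two integrands in (20) are thus at most $c$ and $c|x-z|^{4n-3n}$, so they are uniformly bounded. Both tend to zero pointwise (for $x\ne z$), because $\mathbb E[Z_N(x)^2]\to0$ at every $x$. Dominated convergence gives $\mathbb E[\sup_C|Z_N|^p]\to0$, and Jensen's inequality completes the proof. $\square$
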